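# The Sharp Tail Threshold for Stability of Random Forests

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Wu and Nettleton proved that a random forest is close to its out-of-bag predictors when the squared response has a light tail, and conjectured that this assumption can be weakened. We determine how far. Suppose that $\mathbb P(|Y|>t)\le t^{-\gamma}$, with arbitrary covariates and an arbitrary axis-parallel splitting rule. For every $\gamma>0$, we find the worst-case stability rate in the sample size $n$ and the number of trees $B$, up to logarithmic factors. Sufficiently large forests are always stable if $\gamma>2/3$, a range that includes Cauchy responses. If $\gamma\le2/3$, Breiman's forest can be unstable for every $B$. If $\gamma>2$, the rate is $n^{-1/2}+B^{-1/2}$ with no logarithmic loss. When the covariates have a density and the leaves have bounded size, a logarithmic moment of $Y$ is enough. The coverage guarantees for out-of-bag prediction intervals extend to all of these stable cases.

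## 1 Introduction

A random forest (RF) [2] averages greedy trees grown on bootstrap samples. Each tree depends on the data in a complicated way, but Wang, Wu and Nettleton [1] showed that the average is insensitive to a single training point. Their proof bounds each tree by the largest response in the sample. We replace this bound by an estimate of the weight that a tree can give to rare responses. The resulting rate is optimal up to logarithms.

### 1.1 Stability under heavy tails

Let $\mathsf{RF}_B$ be a forest of $B$ trees trained on $n$ independent and identically distributed (iid) points in $\mathbb R^d\times\mathbb R$. The out-of-bag (OOB) predictor $\mathsf{RF}_B^{\setminus i}$ averages the trees that do not use point $i$. At an independent test point, Theorem 8 of [1] bounds the difference of the two predictors by a quantity of order at least
$$
\sqrt{\mathbb E\max_{j\le n}Y_j^2}\;\big(n^{-1/2}+B^{-1/2}\big).
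$$
This is infinite unless $\mathbb EY^2<\infty$. An experiment in [1] nevertheless suggested stability for a Cauchy response, and the authors asked for a theory that reaches such cases. Our main result provides one.

**Theorem 1 (Optimal stability rate, informal).** *Fix $d\ge2$ and $\gamma>0$. Over all axis-parallel splitting rules and all distributions with $\mathbb P(|Y|>t)\le t^{-\gamma}$, the worst-case order in probability of $|\mathsf{RF}_B(X)-\mathsf{RF}_B^{\setminus i}(X)|$ is, up to a factor $\log^{5/2}n$,*
$$
\rho_\gamma(n,B)=
\begin{cases}
n^{-1/2}+B^{-1/2}, & \gamma\ge2,\\[2pt]
n^{-1/2}+(n\wedge B)^{1/\gamma-1/2}B^{-1/2}, & 1\le\gamma\le2,\\[2pt]
n^{1/\gamma-3/2}+n^{1/\gamma-1}(n\wedge B)^{1/2}B^{-1/2}, & 0<\gamma\le1.
\end{cases}\tag{1}
$$
*Large forests are stable throughout this class if and only if $\gamma>2/3$. Instability for $\gamma\le2/3$ already occurs with Breiman's splitting rule.*

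The exponent $2/3$ comes from three factors. The largest response is about $n^{1/\gamma}$. Up to logarithms, its average weight is at most $1/n$, and deleting a typical point changes that weight by a relative amount of at most $n^{-1/2}$. The product is $n^{1/\gamma-3/2}$.

The worst cases have singular covariate distributions. With a density, much less is needed.

**Theorem 2 (Covariates with a density, informal).** *Suppose that $X$ has any Lebesgue density. For a Cauchy response, polylogarithmically many trees give stability. If the leaves have bounded size, the same holds for every $\gamma>0$. In that case $\mathbb E\log^d(1+|Y|)<\infty$ is also sufficient, provided $B\ge n^c$ for some $c>0$.*

The same method applies to the Cauchy experiment of [1], whose covariates have no density. There it gives the rate $n^{-1/2}+B^{-1/2}$.

### 1.2 Out-of-bag prediction intervals

The OOB errors $R_i=|Y_i-\mathsf{RF}_B^{\setminus i}(X_i)|$ are a by-product of training. Their $(1-\alpha)$-quantile can serve as the half-width of a prediction interval around $\mathsf{RF}_B(X)$ [9, 10]. As shown in [1], stability justifies this interval, so our results enlarge its range of validity.

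**Theorem 3 (Coverage, informal).** *In each stable case above, enlarging the OOB interval by a vanishing amount gives coverage at least $1-\alpha-o(1)$. If $Y$ given $X$ has no atoms, the unmodified interval has coverage tending to $1-\alpha$.*

In summary, this paper

- bounds the weight that any tree gives to rare responses, uniformly in $n$ and in the covariate distribution;
- derives the stability rate (1) and matching lower bounds;
- proves the stability observed numerically in [1]; and
- extends the coverage guarantees to responses with infinite variance or infinite mean.

## 2 Notions of stability

We use out-of-sample stability [7], in the OOB form of [1]. The training set $D=\{(X_j,Y_j)\}_{j\le n}$, with $n\ge2$, and the test point $(X,Y)$ are iid.

**Definition 1 (Stability).** The forest is $(\varepsilon,\nu)$-stable if
$$
\mathbb P\big(|\mathsf{RF}_B(X)-\mathsf{RF}_B^{\setminus i}(X)|>\varepsilon\big)\le\nu .
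$$
It is *stable* along a sequence $B=B(n)$ if this holds with $\varepsilon,\nu\to0$.

Soloff, Barber and Willett [4] proved that bagging an algorithm with bounded output gives perturbations of order $n^{-1/2}$ on every data set, on average over the deleted point. This result underlies [1]. It has since been extended to bounded subsets of Hilbert and Banach spaces [5] and to general perturbations and ensembles [6]. For unbounded outputs, the guarantees in [4] involve a data-dependent scale. For the untruncated greedy forest under tail assumptions alone, the best earlier bounds that we know are those of [1].

## 3 Stability of random forests

### 3.1 Trees and their weights

A bag $r$ consists of $n$ independent uniform draws from $[n]=\{1,\dots,n\}$. Let $N_j$ be the multiplicity of $j$ in $r$. Then
$$
1-p:=\mathbb P(i\notin r)=(1-1/n)^n\in[1/4,1/e].
$$

**Definition 2 (Admissible rule).** A splitting rule is admissible if it uses the resampled data and an independent seed $\xi$, measurably, to partition $\mathbb R^d$ recursively by cuts $\{x_l\le s\},\{x_l>s\}$, so that every leaf contains a bag point.

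The tree predicts the bag average in the leaf $L(x)$ containing $x$:
$$
T(x)=\sum_{j=1}^n w_j(x)Y_j,\qquad
w_j(x)=\frac{N_j\,\mathbb I\{X_j\in L(x)\}}{\sum_l N_l\,\mathbb I\{X_l\in L(x)\}}.
$$
All rules below are admissible. We assume neither honesty nor balance.

By *Breiman's rule* we mean the following rule, which uses the regression defaults of `randomForest` [3]. At each node with more than five bag points, draw $\max(1,\lfloor d/3\rfloor)$ coordinates without replacement. If all of them are constant on the node, stop. Otherwise choose the cut along these coordinates that minimizes the residual sum of squares, breaking ties at random.

Let $T_1,\dots,T_B$ be trees grown with independent bags $r_b$ and seeds. Their average is $\mathsf{RF}_B$. The average of the $B_i$ trees with $i\notin r_b$ is $\mathsf{RF}_B^{\setminus i}$, which we set to $0$ if $B_i=0$.

Write $\mathbb P_*$ and $\mathbb E_*$ for probability and expectation given $(D,X)$, and put $\|F\|_*=(\mathbb E_*F^2)^{1/2}$. The derandomized forests, corresponding to $B=\infty$, are $\mathsf{rf}=\mathbb E_*T$ and $\mathsf{rf}^{\setminus i}=\mathbb E_*[T\mid i\notin r]$. Following the decomposition in [1], we bound
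$$
\Delta_i=|\mathsf{RF}_B(X)-\mathsf{rf}(X)|+|\mathsf{rf}(X)-\mathsf{rf}^{\setminus i}(X)|+|\mathsf{rf}^{\setminus i}(X)-\mathsf{RF}_B^{\setminus i}(X)|.
$$
This dominates the difference in Definition 1, and by relabeling its law does not depend on $i$. We write $\mu$ for the law of $X$, and set $Z_{(n)}=\max_j|Y_j|$ and $\pi(t)=\mathbb P(|Y|>t)$. All proofs are in the Appendix.

Our first tool shows that a tree cannot greatly overweight a rare set of responses, even though it sees those responses when it splits.

**Lemma 1 (Weight of rare responses).** *For every distribution, every $n$, and every Borel set $S$ with $\mathbb P(Y\in S)=\theta$,*
$$
\mathbb E\sum_{j=1}^n w_j(X)\,\mathbb I\{Y_j\in S\}\le102\,d\,\theta\log(e/\theta).
$$

This plays the role of Stone's lemma for nearest neighbors [14], whose weights do not depend on the responses. Counting the partitions that trees induce on a sample is a standard device [15, 16]. Here we count only the leaves that contain rare responses, and this removes $n$ from the bound.

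**Remark 1.** The factor $d$ is necessary up to a logarithm. Take $d=n$, let $X$ be uniform on $\{0,e_1,\dots,e_n\}$, and let $Y=\mathbb I\{X=0\}$. When $0$ is in the bag, let the tree cut off each $e_l$ in the bag. It then predicts $1$ at every unseen $e_l$. For $S=\{1\}$, the expected weight stays bounded away from zero although $\theta=1/(n+1)$.

### 3.2 Infinitely many trees

Let $\psi(u)=u\sqrt{\log(e/u)}$, with $\psi(0)=0$. This function is increasing and concave on $[0,1]$.

**Lemma 2 (Effect of deleting a point).** *Fix $(D,X)$, let $F=F(r,\xi)$, and put*
$$
\delta(F)=\frac1n\sum_{i=1}^n\big|\mathbb E_*[F\mid i\notin r]-\mathbb E_*F\big|.
$$
*Then $\delta(F)\le4\|F\|_*/\sqrt n$. If $0\le F\le1$, then also $\delta(F)\le6\,\psi(\mathbb E_*F)/\sqrt n$.*

The first bound is essentially that of [4]. The second is a bootstrap version of the level-one inequality for Boolean functions [17, 18]. For a weight with mean $1/n$, the first bound gives only $O(1/n)$, which just misses the Cauchy case. The second gives $O(n^{-3/2}\sqrt{\log n})$.

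We apply both lemmas to each level set of the response. Define
$$
\phi(t)=\min\big\{1,\;102\,d\,\pi(t)\log(e/\pi(t))\big\}.
$$

**Theorem 4 (Stability of the derandomized forest).** *For every distribution and every $\tau>0$,*
$$
\mathbb E\Big[|\mathsf{rf}(X)-\mathsf{rf}^{\setminus i}(X)|\,\mathbb I\{Z_{(n)}\le\tau\}\Big]\le\frac{12}{\sqrt n}\int_0^\tau\psi(\phi(t))\,dt .
$$

### 3.3 Finitely many trees

The Monte Carlo error can be bounded level by level in the same way.

**Theorem 5 (Stability of the finite forest).** *For every distribution, every $1\le B\le\infty$, and all $\varepsilon,\tau>0$,*
$$
\mathbb P(\Delta_i>\varepsilon)\le n\pi(\tau)+\frac1\varepsilon\int_0^\tau\left[\frac{12\,\psi(\phi(t))}{\sqrt n}+20\min\Big\{\phi(t),\sqrt{\phi(t)/B}\Big\}\right]dt.\tag{2}
$$

Using only $\phi\le1$ recovers the dimension-free order $\tau(n^{-1/2}+B^{-1/2})$ that the range argument gives at a fixed confidence level. The gain comes from the decay of $\phi$.

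Let $\mathcal P_\gamma$ be the class of distributions with $\pi(t)\le t^{-\gamma}$ for all $t>0$. Other scales reduce to this one by rescaling $Y$.

**Corollary 1 (Rates).**

*(a) For $\gamma>0$ and $\nu\in(0,1)$, there is $C=C(\gamma,\nu)$ such that, throughout $\mathcal P_\gamma$,*
$$
\mathbb P\big(\Delta_i>Cd\,\rho_\gamma(n,B)\log^{5/2}n\big)\le\nu.
$$
*The logarithm can be omitted if $\gamma>2$, or if $\gamma>1$ and $B=\infty$.*

*(b) For a fixed distribution with $\mathbb E|Y|\log(e+|Y|)<\infty$, we have $\Delta_i\to0$ in probability whenever $n,B\to\infty$, however slowly $B$ grows.*

### 3.4 Optimality

**Theorem 6 (Lower bounds).** *For each $\gamma>0$ there are $c>0$ and $n_0$ such that the following hold for all $n\ge n_0$ and $2\le B\le\infty$.*

*(a) For one fixed distribution in $\mathcal P_\gamma$ with $d=6$, Breiman's rule satisfies*
$$
\mathbb P\Big(|\mathsf{RF}_B(X)-\mathsf{RF}_B^{\setminus i}(X)|\ge c\,n^{(1/\gamma-1)_+}\big(n^{-1/2}+B^{-1/2}\big)\Big)\ge c .
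$$

*(b) For every $d\ge2$ there are a distribution in $\mathcal P_\gamma$ and an admissible rule, which may depend on $n$ and $B$, such that*
$$
\mathbb P\Big(|\mathsf{RF}_B(X)-\mathsf{RF}_B^{\setminus i}(X)|\ge c\,\rho_\gamma(n,B)\Big)\ge c .
$$

Corollary 1 and Theorem 6 together give Theorem 1. If $\gamma>2/3$, then $B\ge n^2$ always suffices for stability. If $\gamma\le2/3$, the lower bound in (a) does not vanish for any choice of $B$.

Threshold functions of the bag were used in [4] to show that $n^{-1/2}$ is optimal for a general bagged algorithm. In (a), such a function arises from the least-squares splitting criterion itself.

### 3.5 The Cauchy experiment and remaining limitations

Let $[x,x']$ be the smallest closed axis-parallel box containing $x$ and $x'$. A leaf that contains both points contains this box. So a training point can receive a large weight only if the box joining it to the test point has small mass. This is the potential-nearest-neighbor idea of Lin and Jeon [19]. It was developed for general densities in [20], and [21] used it to bound bootstrap weights in one dimension. We need it only for training points with large responses.

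**Definition 3 (Box exponent).** A distribution has box exponent $s\ge0$ if, for every $\eta>0$, there are a set $G$ with $\mu(G)\ge1-\eta$ and constants $C,t_0\ge 0$ such that
$$
\mu\{x\in G:\mu([x,x'])\le u\}\le Cu\log^s(e/u),\qquad0<u\le1,\tag{3}
$$
for almost every data point $(x',y')$ with $|y'|>t_0$.

The experiment in Section 3.4 of [1] takes $Y$ standard Cauchy, $\zeta$ an independent standard normal, and
$$
X=\big(Y/2+\sin Y,\;\;Y^2-Y^3/5,\;\;\mathbb I\{Y>0\}+\zeta\big).\tag{4}
$$

**Lemma 3.** *If $X$ has a Lebesgue density, the distribution has box exponent $d-1$. Model (4) has box exponent $0$.*

**Theorem 7 (Stability beyond the worst case).** *Fix a distribution with box exponent $s$. Suppose that almost surely each leaf contains at most $k=k(n)$ distinct bag indices; the choice $k=n$ is no restriction. For every sequence $B=B(n)$,*
$$
\Delta_i=O_{\mathbb P}\big(A_n(n^{-1/2}+B^{-1/2})\big),
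$$
*where one may take*

*(a) $A_n=k^{1/\gamma-1}(\log n)^{s/\gamma}$, if the distribution is in $\mathcal P_\gamma$ with $\gamma<1$;*

*(b) $A_n=(\log n)^{s+2}$, if it is in $\mathcal P_1$;*

*(c) $A_n=n^\beta$ for any $\beta>0$, if $k$ is bounded and $\mathbb E\log^{s+1}(1+|Y|)<\infty$.*

With Lemma 3, this gives Theorem 2. In model (4), each coordinate of $X$ is atomless, so Breiman's rule has $k\le5$. Part (a) with $s=0$ and $\gamma=1/2$ then gives the following.

**Corollary 2.** *In model (4), Breiman's forest satisfies $\Delta_i=O_{\mathbb P}(n^{-1/2}+B^{-1/2})$.*

**Table 1.** Stability guarantees at fixed dimension and confidence level.

| Setting | Theorem 8 of [1] | This paper |
|---|---|---|
| Pareto tail, $\gamma>2$ | $n^{1/\gamma}(n^{-1/2}+B^{-1/2})$ | $n^{-1/2}+B^{-1/2}$ |
| Infinite variance, $\mathbb E\lvert Y\rvert\log(e+\lvert Y\rvert)<\infty$ | None | Stable if $B\to\infty$ |
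| Pareto tail, $2/3<\gamma\le1$ | None | Stable if $B\gg n^{2/\gamma-1}\log^5n$ |
| Pareto tail, $\gamma\le2/3$ | None | Can be unstable for every $B$ |
| Cauchy $Y$, $X$ with a density | None | Stable if $B\gg\log^{2d+2}n$ |
| Model (4), Breiman's rule | None | $n^{-1/2}+B^{-1/2}$ |

Some limitations remain. Our improvements use axis-parallel cuts and depend on $d$, whereas the argument of [1] needs neither. We have not optimized the dependence on $\nu$ or the logarithms. Finally, the rule in Theorem 6(b) is artificial. For $2/3<\gamma\le1$, we do not know whether Breiman's rule ever needs as many trees as (1) requires.

## 4 Out-of-bag prediction intervals

### 4.1 Relation to earlier guarantees

The jackknife+ [7], and its bootstrap version with a binomial number of trees [8], have distribution-free coverage at least $1-2\alpha$. Under an assumption of stability, jackknife methods have coverage near $1-\alpha$ [7], also conditionally on the training data [11, 12, 13].

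For the OOB interval of a forest, [10] assumes consistency in an additive-noise model, and [1] verifies stability under a tail condition on $Y^2$. The passage from stability to coverage below follows [7, 1]. What is new is the class of distributions for which its hypothesis is now proved.

### 4.2 Finite-sample coverage

For $\alpha\in(0,1)$, let $q_{n,\alpha}$ be the $\lceil(1-\alpha)(n+1)\rceil$-th smallest of $R_1,\dots,R_n$. Set $q_{n,\alpha}=\infty$ if this rank exceeds $n$.

**Theorem 8 (Coverage bounds).** *If $\mathbb P(\Delta_i>\varepsilon)\le\nu$, for example with $\nu$ equal to the right side of (2), then*
$$
\begin{aligned}
\mathbb P\big(|Y-\mathsf{RF}_B(X)|\le q_{n,\alpha}+2\varepsilon\big)&\ge1-\alpha-3\sqrt\nu,\\
\mathbb P\big(|Y-\mathsf{RF}_B(X)|<q_{n,\alpha}-2\varepsilon\big)&\le1-\alpha+\tfrac1{n+1}+3\sqrt\nu .
\end{aligned}
$$

### 4.3 Limiting coverage

To remove $\varepsilon$, [1] assumes equicontinuity of the distributions of the prediction error. In the spirit of [11, 12], we use a condition on the data distribution instead.

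**Theorem 9 (Asymptotic coverage).** *Fix a distribution for which the law of $Y$ given $X$ is almost surely atomless. If $\Delta_i\to0$ in probability, then*
$$
\mathbb P\big(|Y-\mathsf{RF}_B(X)|\le q_{n,\alpha}\big)\to1-\alpha.
$$
*In particular, this holds in each of the following cases:*

1. *$\mathbb E|Y|\log(e+|Y|)<\infty$ and $B\to\infty$.*
2. *The distribution is in $\mathcal P_\gamma$ with $2/3<\gamma\le1$, and $B/(n^{2/\gamma-1}\log^5n)\to\infty$.*
3. *$X$ has a density, the leaves have bounded size, $\mathbb E\log^d(1+|Y|)<\infty$, and $B\ge n^c$ for some $c>0$.*

## 5 Conclusion

Random forests can be stable even when the response has no mean. For unrestricted covariates, the critical tail index is $2/3$, and (1) gives the worst-case rate up to logarithms. For deep trees and covariates with a density, a logarithmic moment is enough. These results confirm the conjecture of [1], identify where it stops being true, and justify OOB prediction intervals for heavy-tailed data.

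## References

[1] Y. Wang, H. Wu and D. Nettleton. Stability of random forests and coverage of random-forest prediction intervals. *NeurIPS*, 2023. arXiv:2310.18814.

[2] L. Breiman. Random forests. *Machine Learning*, 45:5–32, 2001.

[3] A. Liaw and M. Wiener. Classification and regression by randomForest. *R News*, 2(3):18–22, 2002.

[4] J. A. Soloff, R. F. Barber and R. Willett. Bagging provides assumption-free stability. *JMLR*, 25, 2024.

[5] J. A. Soloff, R. F. Barber and R. Willett. Stability via resampling: statistical problems beyond the real line. arXiv:2405.09511, 2024.

[6] R. F. Barber and R. J. Samworth. Algorithmic stability via ensembling. arXiv:2609.10428, 2026.

[7] R. F. Barber, E. J. Candès, A. Ramdas and R. J. Tibshirani. Predictive inference with the jackknife+. *Ann. Statist.*, 49:486–507, 2021.

[8] B. Kim, C. Xu and R. F. Barber. Predictive inference is free with the jackknife+-after-bootstrap. *NeurIPS*, 2020.

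[9] U. Johansson, H. Boström, T. Löfström and H. Linusson. Regression conformal prediction with random forests. *Machine Learning*, 97:155–176, 2014.

[10] H. Zhang, J. Zimmerman, D. Nettleton and D. J. Nordman. Random forest prediction intervals. *Amer. Statist.*, 74:392–406, 2020.

[11] L. Steinberger and H. Leeb. Conditional predictive inference for stable algorithms. *Ann. Statist.*, 51:290–311, 2023.

[12] N. Amann, H. Leeb and L. Steinberger. Uncertainty quantification via cross-validation and its variants under algorithmic stability. arXiv:2312.14596, 2023.

[13] R. Liang and R. F. Barber. Algorithmic stability implies training-conditional coverage for distribution-free prediction methods. arXiv:2311.04295, 2023.

[14] C. J. Stone. Consistent nonparametric regression. *Ann. Statist.*, 5:595–620, 1977.

[15] G. Lugosi and A. Nobel. Consistency of data-driven histogram methods for density estimation and classification. *Ann. Statist.*, 24:687–706, 1996.

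[16] J.-S. Leboeuf, F. LeBlanc and M. Marchand. Decision trees as partitioning machines to characterize their generalization properties. *NeurIPS*, 2020.

[17] M. Talagrand. How much are increasing sets positively correlated? *Combinatorica*, 16:243–258, 1996.

[18] R. Impagliazzo, C. Moore and A. Russell. An entropic proof of Chang's inequality. *SIAM J. Discrete Math.*, 28:173–176, 2014.

[19] Y. Lin and Y. Jeon. Random forests and adaptive nearest neighbors. *JASA*, 101:578–590, 2006.

[20] G. Biau and L. Devroye. On the layered nearest neighbour estimate, the bagged nearest neighbour estimate and the random forest method in regression and classification. *J. Multivariate Anal.*, 101:2499–2518, 2010.

[21] D. Chetverikov, A. Shaikh and D. Wilhelm. Inconsistency of deep random forests. arXiv:2612.06569, 2026.

[22] M. Anthony and J. Shawe-Taylor. A result of Vapnik with applications. *Discrete Appl. Math.*, 47:207–217, 1993.

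[23] S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[24] B. Jessen, J. Marcinkiewicz and A. Zygmund. Note on the differentiability of multiple integrals. *Fund. Math.*, 25:217–234, 1935.

---

# Appendix

The positive constants $c$ and $C$ may change from line to line. They never depend on $n$ or $B$. We use two elementary facts repeatedly.

- If $V\sim\mathrm{Bin}(m,\theta)$, then $\mathbb E(V+1)^{-1}\le1/((m+1)\theta)$.
- If $V\ge0$, then $\mathbb P(V\ge\mathbb EV/2)\ge(\mathbb EV)^2/(4\mathbb EV^2)$. This is the Paley–Zygmund inequality.

To *skip* a cut of a tree means to discard the subtree on one side and apply the other subtree to the whole cell.

## A Proof of Lemma 1

Let $\mathcal U_k$ be the class of all unions of at most $k$ leaves of a single axis-parallel tree. Let $\Pi_k(M)$ be the largest number of subsets that $\mathcal U_k$ picks out of $M$ points.

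### A.1 Counting unions of leaves

We claim that
$$
\log\Pi_k(2n)\le h(k):=9dk\log(en/k),\qquad1\le k\le n.\tag{5}
$$

Take a tree with at most $k$ chosen leaves. Skip every cut that has no chosen leaf on one side. This leaves at most $k$ cells, each containing one chosen leaf. A chosen leaf is a box, so at most $2d$ further cuts recover it from its cell. Hence each member of $\mathcal U_k$ is a union of leaves of a tree with at most $Q=3dk$ leaves in total.

Now fix $M\le2n$ points, and skip every cut that has none of them on one side. Suppose that $\ell\le Q$ leaves remain. The subset picked out is determined by four pieces of information:

- the shape of the tree, with at most $4^\ell$ choices;
- the coordinates of the cuts, with at most $d^\ell$ choices;
- the numbers of points in the leaves, with $\binom{M-1}{\ell-1}\le M^\ell/\ell!$ choices;
- the chosen leaves, with at most $2^\ell$ choices.

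Indeed, the leaf sizes determine how many points go left at each node, and these must be the points with the smallest values of the cut coordinate. Since $16dn\ge Q$,
$$
\Pi_k(2n)\le\sum_{\ell=1}^Q\frac{(16dn)^\ell}{\ell!}\le\Big(\frac{16dn}Q\Big)^Qe^Q=\Big(\frac{16en}{3k}\Big)^{3dk}.
$$
This implies (5).

### A.2 Comparing population and sample mass

We may assume $\theta>0$. Condition on $r$, and let $m$ be its number of distinct indices. The corresponding $m$ data points are iid. Let $m_U$ be the number of them with covariate in $U$.

The Vapnik–Chervonenkis relative deviation inequality [22] states that, for $\epsilon>0$,
$$
\mathbb P\Big(\exists U\in\mathcal U_k:\ \mu(U)-\frac{m_U}m>\epsilon\sqrt{\mu(U)}\ \Big|\ r\Big)\le4\,\Pi_k(2m)\,e^{-m\epsilon^2/4}.
$$
There is no measurability problem, because thresholds can be approximated from above by rationals. Put
$$
\Gamma_k=\sup_{U\in\mathcal U_k}\big(m\mu(U)-2m_U\big),\qquad\Gamma_0=0 .
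$$
Since $\epsilon\sqrt{\mu(U)}\le(\mu(U)+\epsilon^2)/2$, we get $\mathbb P(\Gamma_k>4v\mid r)\le4e^{h(k)-v}$. Define
$$
V=\max_{1\le k\le m}\big(\Gamma_k/4-h(k)-k\big)_+.
$$
A union bound gives $\mathbb P(V>v\mid r)\le3e^{-v}$ for $v\ge0$.

Let $K\sim\mathrm{Bin}(m,\theta)$ count the distinct bag indices with $Y_j\in S$. Then $\mathbb P(K\ge1\mid r)\le n\theta$. Splitting the following integral at $v=\log(3/\theta)$ gives
$$
\mathbb E[V\,\mathbb I\{K\ge1\}\mid r]\le\int_0^\infty\min(n\theta,3e^{-v})\,dv\le n\theta\log(3e/\theta).
$$
With $h(0)=0$, the function $h$ is increasing and concave on $[0,n]$. Therefore
$$
\mathbb E[\Gamma_K\mid r]\le4\big[h(n\theta)+n\theta+n\theta\log(3e/\theta)\big]\le49\,dn\theta\log(e/\theta).\tag{6}
$$

### A.3 Bounding the weights

For a leaf $L$, let $f_L$ be the fraction of its bag points, counted with multiplicity, whose response is in $S$. Integrating over the test point shows that the expectation in the lemma is $\mathbb E\sum_Lf_L\mu(L)$.

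For $0<v<1$, the union $U_v$ of the leaves with $f_L>v$ belongs to $\mathcal U_K$. Hence
$$
m\sum_Lf_L\mu(L)=\int_0^1m\mu(U_v)\,dv\le2\sum_Lf_Lm_L+\Gamma_K\le2\sum_jN_j\mathbb I\{Y_j\in S\}+\Gamma_K .
$$
The last step holds because $m_L$ is at most the number of bag points in $L$ counted with multiplicity. By (6), the right side has conditional mean at most $51dn\theta\log(e/\theta)$ given $r$.

Finally, Cauchy–Schwarz gives $n^2\le m\sum_jN_j^2$. Thus $\mathbb E[n/m]\le\mathbb EN_1^2\le2$, and the lemma follows. ∎

## B Proofs of Lemma 2, Theorems 4 and 5, and Corollary 1

### B.1 Proof of Lemma 2

Let $s_i$ be the sign of $\mathbb E_*[F\mid i\notin r]-\mathbb E_*F$, and put
$$
H=\sum_is_i\big(\mathbb I\{i\notin r\}-(1-p)\big).
$$
Then $\delta(F)=\mathbb E_*[FH]/(n(1-p))\le4\,\mathbb E_*[FH]/n$.

The variable $H$ has mean zero, and changing one of the $n$ draws changes it by at most $2$. The bounded differences inequality [23] gives $\mathbb E_*e^{\lambda H}\le e^{\lambda^2n/2}$ for all real $\lambda$. In particular $\mathbb E_*H^2\le n$, and Cauchy–Schwarz proves the first claim.

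Now let $0\le F\le1$ and $u=\mathbb E_*F$. We may assume $u>0$. Jensen's inequality for the probability measure with density $F/u$ gives
$$
\exp\big(\lambda\,\mathbb E_*[FH]/u\big)\le\mathbb E_*[Fe^{\lambda H}]/u\le e^{\lambda^2n/2}/u .
$$
Optimizing over $\lambda>0$ yields $\mathbb E_*[FH]\le u\sqrt{2n\log(1/u)}$. The second claim follows because $4\sqrt2<6$. ∎

### B.2 The Monte Carlo error

For $F=F(r,\xi)$, let $\bar F$ be its average over the $B$ trees. Let $\bar F^{\setminus i}$ be its average over the trees omitting $i$, or $0$ if there are none. Put
$$
e_i(F)=|\bar F-\mathbb E_*F|+\big|\bar F^{\setminus i}-\mathbb E_*[F\mid i\notin r]\big|.
$$

The first term has mean at most $\|F\|_*/\sqrt B$. Given $B_i$, the second has second moment at most
$$
\frac{\mathbb E_*[F^2\mid i\notin r]}{\max(B_i,1)}\le\frac{8\|F\|_*^2}{B_i+1}.
$$
Since $\mathbb E(B_i+1)^{-1}\le4/B$ and $1+\sqrt{32}<7$,
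$$
\mathbb E_*e_i(F)\le7\|F\|_*/\sqrt B.\tag{7}
$$

If $0\le F\le1$ has mean $u$, then $\|F\|_*\le\sqrt u$. The triangle inequality also bounds the means of the two terms by $2u$ and $8u$. Thus
$$
\mathbb E_*e_i(F)\le10\min\big\{u,\sqrt{u/B}\big\}.\tag{8}
$$

### B.3 Proofs of Theorems 4 and 5

Let $F_t^\pm=\sum_jw_j(X)\mathbb I\{\pm Y_j>t\}$. These variables lie in $[0,1]$, and Lemma 1 with $S=\{y:|y|>t\}$ gives $\mathbb EF_t^\pm\le\phi(t)$. On the event $\{Z_{(n)}\le\tau\}$,
$$
T(X)=\int_0^\tau(F_t^+-F_t^-)\,dt.
$$
On this event, the triangle inequality and Lemma 2 give
$$
\frac1n\sum_i|\mathsf{rf}(X)-\mathsf{rf}^{\setminus i}(X)|\le\frac6{\sqrt n}\int_0^\tau\big[\psi(\mathbb E_*F_t^+)+\psi(\mathbb E_*F_t^-)\big]\,dt .
$$
Multiply by the indicator of the event and take expectations. By symmetry, the $n$ terms on the left have the same expectation. Since $\psi$ is increasing and concave, $\mathbb E\psi(\mathbb E_*F_t^\pm)\le\psi(\phi(t))$. This proves Theorem 4.

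The right side of (8) is also increasing and concave in $u$. The same argument therefore gives
$$
\mathbb E\big[e_i(T(X))\,\mathbb I\{Z_{(n)}\le\tau\}\big]\le20\int_0^\tau\min\big\{\phi(t),\sqrt{\phi(t)/B}\big\}\,dt .
$$
Add the two bounds, apply Markov's inequality, and use $\mathbb P(Z_{(n)}>\tau)\le n\pi(\tau)$. This proves Theorem 5. ∎

### B.4 Proof of Corollary 1

**(a)** Take $\tau=(2n/\nu)^{1/\gamma}$, so that $n\pi(\tau)\le\nu/2$. It remains to bound the integral in (2). The interval $[0,1]$ contributes at most $20(n^{-1/2}+B^{-1/2})$.

For $t\ge1$, put $\ell(t)=\log(et^\gamma)$. Then $\phi(t)$ is at most $\min\{1,102dt^{-\gamma}\ell(t)\}$, and this number is at least $t^{-\gamma}$. Hence
$$
\phi(t)\le102\,dt^{-\gamma}\ell(t),\qquad\psi(\phi(t))\le102\,dt^{-\gamma}\ell(t)^{3/2}.
$$
If $\gamma>2$, or if $\gamma>1$ and $B=\infty$, the relevant integrals converge on $[1,\infty)$. This gives the bound without logarithms.

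In general, $\ell(t)\le C\log n$ on $[1,\tau]$. The contribution of this interval is thus at most $Cd\log^{3/2}n$ times
$$
n^{-1/2}\int_1^\tau t^{-\gamma}\,dt+\int_1^\tau\min\{t^{-\gamma},\,t^{-\gamma/2}B^{-1/2}\}\,dt .
$$
The first term is at most $Cn^{(1/\gamma-1)_+-1/2}\log n$. For the second there are three cases.

- If $\gamma\ge2$ or $B\ge n$, the second entry of the minimum gives $Cn^{(1/\gamma-1/2)_+}B^{-1/2}\log n$.
- If $B<n$ and $\gamma\le1$, the first entry gives $Cn^{1/\gamma-1}\log n$.
- If $B<n$ and $1<\gamma<2$, splitting at $t=B^{1/\gamma}$ gives $CB^{1/\gamma-1}$.

In each case the sum is at most $C\rho_\gamma(n,B)\log n$.

**(b)** Comparing $\pi(t)$ with $(1+t)^{-2}$ shows that
$$
\pi(t)\log(e/\pi(t))\le\big(\pi(t)+(1+t)^{-2}\big)\log\big(e(1+t)^2\big).
$$
The moment assumption therefore makes $\phi$ integrable. Take $\tau=n$, and note that $n\pi(n)\to0$.

Since $\psi(u)\le(u+1/n)\sqrt{\log(en)}$, the first part of the integral in (2) is $O(\sqrt{\log n/n})$. The second part tends to zero as $B\to\infty$ by dominated convergence. ∎

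## C Proof of Theorem 6

### C.1 Two auxiliary lemmas

**Lemma 4.** *Let $j\in J\subseteq[n]$, $M=|J|$ and $N_J=\sum_{l\in J}N_l$. With the convention $0/0=0$, we have $\|N_j/N_J\|_*\le\sqrt3/M$.*

*Proof.* Given $N_J=v\ge1$, the count $N_j$ is $\mathrm{Bin}(v,1/M)$. So the ratio has conditional second moment at most $1/M^2+1/(Mv)$. Since $N_J\sim\mathrm{Bin}(n,M/n)$,
$$
\mathbb E\big[N_J^{-1}\mathbb I\{N_J\ge1\}\big]\le2\,\mathbb E(N_J+1)^{-1}\le2/M.\qquad∎
$$

**Lemma 5.** *Fix $(D,X)$, $2\le B<\infty$, $1\le K\le B$ and $\lambda>0$. Suppose that, for some $c_0>0$,*
$$
\mathbb P_*(T(X)=0\mid i\notin r)\ge c_0,\qquad\mathbb P_*(T(X)\ge\lambda\mid i\notin r)\ge c_0/K .
$$
*Then $W=\mathsf{RF}_B^{\setminus i}(X)-\mathsf{RF}_B(X)$ satisfies $\mathbb P_*(|W|\ge c\lambda/\sqrt{BK})\ge c$, where $c>0$ depends only on $c_0$.*

*Proof.* The event $B/8\le B_i\le3B/4$ has probability bounded below by an absolute constant. For large $B$ this follows from Chebyshev's inequality. For bounded $B\ge2$, consider the outcome $B_i=\lfloor B/2\rfloor$.

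Condition on the set $O$ of trees omitting $i$, with $|O|$ in this range. The trees remain independent, and $W=\sum_ba_bT_b(X)$ with
$$
a_b=1/B_i-1/B\ge1/(3B)\quad\text{for }b\in O.
$$
Let $W'=\sum_ba_bT_b'(X)$ be a conditionally independent copy. Then $W-W'$ has the law of $\sum_b\epsilon_bv_b$, where $v_b=|a_b(T_b(X)-T_b'(X))|$ and the $\epsilon_b$ are independent uniform signs.

The number of $b\in O$ with $|T_b(X)-T_b'(X)|\ge\lambda$ is binomial, with mean at least $c_0^2B/(8K)\ge c_0^2/8$. By Paley–Zygmund, it is at least half its mean with probability at least $c$. On that event, $\sum_bv_b^2\ge c\lambda^2/(BK)$.

Given the $v_b$, the fourth moment of $\sum_b\epsilon_bv_b$ is at most $3(\sum_bv_b^2)^2$. So its square is at least $\frac12\sum_bv_b^2$ with probability at least $1/12$. Finally, $\mathbb P(|W|\ge x)\ge\frac12\mathbb P(|W-W'|\ge2x)$ for every $x$. ∎

### C.2 Breiman's rule: proof of (a)

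Let $X$ be uniform on the three points
$$
\mathsf o=(0,0,0,0,0,0),\qquad\mathsf a=(1,1,1,0,0,0),\qquad\mathsf b=(0,0,0,1,1,1).
$$
Put $Y=0$ at $\mathsf a$ and $\mathsf b$. At $\mathsf o$, put $Y=U^{-1/\gamma}$ with $U$ uniform on $(0,1)$. This distribution is in $\mathcal P_\gamma$. Throughout, $n$ is sufficiently large.

**The data.** Consider the event that

- $X=X_i=\mathsf b$ and $Z_{(n)}\ge n^{1/\gamma}$; and
- each of the three points occurs in $D$ between $n/3-10\sqrt n$ and $n/3+10\sqrt n$ times.

The first requirement has probability tending to $(1-e^{-1/3})/9>0.03$. By Chebyshev's inequality, the second fails with probability less than $0.01$. So the event has probability at least $0.02$. Fix $(D,X)$ in it, and let $\bar Y=n^{-1}\sum_jY_j$. Then
$$
\bar Y\ge\tfrac14n^{(1/\gamma-1)_+},\qquad Z_{(n)}\le n\bar Y.\tag{9}
$$

**One tree.** Let $N_{\mathsf o},N_{\mathsf a},N_{\mathsf b}$ be the bag counts of the three points, and let $S=\sum_jN_jY_j$. All three counts exceed five except with probability $O(e^{-cn})$, whether or not we condition on $i\notin r$. Suppose that they do.

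The rule draws two of the six coordinates at each node. At the root, a cut along one of the first three coordinates isolates $\mathsf a$ and reduces the sum of squares by
$$
\frac{S^2}{n-N_{\mathsf a}}-\frac{S^2}n.
$$
A cut along one of the last three isolates $\mathsf b$, with the analogous reduction. When both kinds are available, the rule therefore isolates whichever of $\mathsf a$ and $\mathsf b$ has the larger count.

Both candidates are of the first kind with probability $1/5$, and they are of different kinds with probability $3/5$. So $\mathsf a$ is isolated with probability $(1+3\chi(N_{\mathsf a}-N_{\mathsf b}))/5$. Here $\chi$ is $0$ on negative integers, $1$ on positive integers, and the tie-breaking probability at $0$.

If $\mathsf a$ is isolated, the node $\{\mathsf o,\mathsf b\}$ is a leaf with probability $1/5$, and then $T(\mathsf b)=S/(n-N_{\mathsf a})$. In all other cases $T(\mathsf b)=0$. Thus the mean of $T(\mathsf b)$ over the seed is
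$$
g(r)=\frac S{n-N_{\mathsf a}}\cdot\frac{1+3\chi(N_{\mathsf a}-N_{\mathsf b})}{25}.
$$
Define $g$ by this formula for all bags, with $0/0=0$. Both $g$ and $T(\mathsf b)$ lie in $[0,Z_{(n)}]$. By (9), replacing $T(\mathsf b)$ by $g$ changes $\mathsf{rf}(\mathsf b)$ and $\mathsf{rf}^{\setminus i}(\mathsf b)$ by $O(ne^{-cn}\bar Y)$.

**The derandomized difference.** Form $r'$ from $r$ by replacing each draw of $i$ with an independent uniform draw from $[n]\setminus\{i\}$. Then $r'$ has the law of $r$ given $i\notin r$. Since $X_i=\mathsf b$, the replacement cannot decrease $S$ or $N_{\mathsf a}$, and cannot increase $N_{\mathsf b}$. Hence $g(r')\ge g(r)$ always.

Let $\mathcal E$ be the event that

- $i$ is drawn exactly once, and its replacement is at $\mathsf a$; and
- the other $n-1$ draws include equally many points at $\mathsf a$ and $\mathsf b$, and at least $n/4$ at $\mathsf o$.

The first requirement has probability at least $1/(4e)$. Given it, the other draws are independent and uniform on $[n]\setminus\{i\}$. The number $m$ of them at $\mathsf a$ or $\mathsf b$ is binomial with success probability $2/3+o(1)$. So $m$ is even and lies in $[0.5n,0.7n]$ with probability $1/2+o(1)$.

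Given such an $m$, the number at $\mathsf a$ is $\mathrm{Bin}(m,\theta)$ with $\theta=1/2+O(n^{-1/2})$. It equals $m/2$ with probability
$$
\binom m{m/2}2^{-m}\big(1-(2\theta-1)^2\big)^{m/2}\ge c/\sqrt n .
$$
Thus $\mathbb P_*(\mathcal E)\ge c/\sqrt n$.

On $\mathcal E$, the difference $N_{\mathsf a}-N_{\mathsf b}$ moves from $-1$ to $1$, so $g(r')-g(r)\ge3S/(25n)$. Given $\mathcal E$ and the positions of the draws at $\mathsf o$, those draws are uniform among the training points at $\mathsf o$. Hence $\mathbb E_*[S\mid\mathcal E]\ge n\bar Y/4$. We conclude that
$$
\mathsf{rf}^{\setminus i}(\mathsf b)-\mathsf{rf}(\mathsf b)\ge c_1\bar Y/\sqrt n\tag{10}
$$
for a constant $c_1>0$.

**Finite forests.** A leaf contains either all or none of the bag points at $\mathsf o$. So $0\le T(\mathsf b)\le S/N_{\mathsf o}$. At least $n/4$ training points are at $\mathsf o$, and Lemma 4 with Minkowski's inequality gives $\|T(\mathsf b)\|_*\le7\bar Y$.

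By (7), the Monte Carlo error has mean at most $49\bar Y/\sqrt B$. If $B\ge C_1n$ for a large constant $C_1$, this error is at most half the right side of (10) with probability at least $1/2$.

If $2\le B<C_1n$, we use Lemma 5. The formula for $g$ gives $\mathsf{rf}^{\setminus i}(\mathsf b)\ge\bar Y/26$. Also $\mathbb E_*[T(\mathsf b)^2\mid i\notin r]\le196\bar Y^2$. By Paley–Zygmund,
$$
\mathbb P_*\big(T(\mathsf b)\ge\bar Y/52\mid i\notin r\big)\ge c.
$$
The root isolates $\mathsf b$ with conditional probability at least $1/6$, and then $T(\mathsf b)=0$. So Lemma 5 applies with $K=1$ and $\lambda=\bar Y/52$.

In both ranges of $B$, the two forests differ by at least $c\bar Y(n^{-1/2}+B^{-1/2})$ with conditional probability at least $c$. Together with (9), this proves (a). ∎

**Remark 2.** Some implementations keep drawing coordinates until they find a nonconstant one. The same proof applies to them when the depth is limited to one, with $25$ replaced by $5$ in $g$.

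### C.3 The number of trees: proof of (b)

The six coordinates above are copies of two. So the construction in (a) can be realized by an admissible rule in every dimension $d\ge2$. It proves (b) if $\gamma\ge2$, if $B=\infty$, or if $K:=n\wedge B<100$. In all cases it gives the first term of (1).

It remains to attain the second term when $\gamma<2$, $B<\infty$ and $K\ge100$. We may then use whichever construction gives the larger term. We work in $\mathbb R^2$ and pad with constant coordinates.

**The distribution.** Let $J=1$ if $\gamma\le1$, and $J=\lfloor n/K\rfloor$ otherwise. Put $m=n/J$. Then $m\ge K$, and $m\le2K$ when $\gamma>1$.

Draw a block $h$ uniformly from $[J]$ and an independent uniform $U\in(0,1)$. With equal probabilities, generate
$$
\begin{aligned}
&\text{a lower point:}&X&=(3h,3h)+(-U,\,U-1),&Y&=0;\\
&\text{an upper point:}&X&=(3h,3h)+(U,\,U),&Y&=U^{-1/\gamma}.
\end{aligned}
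$$
This distribution is in $\mathcal P_\gamma$.

**The rule.** Use the seed to choose $[u_1,u_2]$ uniformly among the $K$ equal subintervals of $[0,1]$. Separate the blocks by cuts on the first coordinate. Within block $h$, in coordinates centered at $(3h,3h)$, cut off successively
$$
\{x_1\le-u_2\},\qquad\{x_2\le u_1-1\},\qquad\{x_1>1/m\}.
$$
These three leaves contain, respectively, the lower points with $U\ge u_2$, the lower points with $U\le u_1$, and the upper points with $U>1/m$. The fourth leaf contains the lower points with $u_1<U<u_2$ and the upper points with $U\le1/m$.

To make the rule admissible, skip each cut with no bag point on one side. This does not change the prediction in any prescribed leaf that contains a bag point.

**The data.** With probability $1/6$, the test point is a lower point whose parameter $u$ is less than $1/3$ and is not a multiple of $1/K$. Given such a point, consider the following requirements on its block.

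1. It contains an upper training point $j\ne i$ with $U_j\le1/m$.
2. It contains a lower training point $j'\ne i$ with $U_{j'}<1/3$.
3. For the subinterval containing $u$, the fourth leaf contains at most $10m/K$ training points.

The first has probability $1-(1-1/(2n))^{n-1}\ge0.38$. The second fails with probability at most $e^{-m/12}<0.01$. The count in the third has mean $m/(2K)+1/2\le m/K$, so the third fails with probability at most $0.1$. All three therefore hold with probability at least $1/4$. Fix such $(D,X)$.

**The trees.** Condition on $i\notin r$. Every other index is in the bag with probability at least $1-1/e$.

With probability at least $(1-1/e)/2$, we have $u_1\ge1/3$ and $j'\in r$. The test point is then in the second leaf, which is nonempty, and $T(X)=0$.

With probability $1/K$, the chosen subinterval contains $u$. The bag count of the fourth leaf then has mean at most $20m/K$. So with conditional probability at least $1-1/e-1/5$, this count is at most $100m/K$ and $j\in r$. Since $Y_j\ge m^{1/\gamma}$, we then have
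$$
T(X)\ge\lambda:=Km^{1/\gamma-1}/100 .
$$

By Lemma 5, the two forests differ by at least $cm^{1/\gamma-1}\sqrt{K/B}$ with probability at least $c$. If $\gamma\le1$ then $m=n$, and otherwise $K\le m\le2K$. In both cases this is the second term of (1), up to a constant. ∎

## D Proofs of Lemma 3 and Theorem 7

In this section, constants may depend on the distribution and on $\eta$.

### D.1 Proof of Lemma 3

**Covariates with a density $f$.** We use the strong density theorem [24]. It states that, for a measurable $E\subseteq\mathbb R^d$ and almost every $x\in E$, we have $|E\cap A|/|A|\to1$ as the diameter of a nondegenerate axis-parallel box $A\ni x$ tends to zero.

Apply it to the sets $\{f\ge1/j\}$, $j\ge1$. For $\mu$-almost every $x$, there are then $\beta\in(0,1]$ and $j$ such that $\mu(A)\ge|A|/(2j)$ for every box $A\ni x$ with sides at most $\beta$. The box $[x,x']$ contains a box with corner $x$ and sides $\beta\min(1,|x_l-x_l'|)$. Hence, for some $c(x)>0$,
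$$
\mu([x,x'])\ge c(x)\prod_{l=1}^d\min(1,|x_l-x_l'|)\qquad\text{for all }x'.
$$
The largest such $c(x)$ is measurable, since it suffices to consider rational $x'$.

For large $R\ge1$, the set
$$
G=\{x\in[-R,R]^d:\ f(x)\le R,\ c(x)\ge1/R\}
$$
has $\mu(G)\ge1-\eta$. If $x$ is uniform on $[-R,R]^d$, the $d$ factors in the product are independent, and each stochastically dominates a uniform variable on $(0,1)$. A product of $d$ independent uniforms is at most $v\le1$ with probability
$$
v\sum_{j<d}\frac{\log^j(1/v)}{j!}\le v\log^{d-1}(e/v).
$$
Take $v=\min(1,Ru)$ and use $f\le R$ on $G$. This proves (3) with $s=d-1$ and $t_0=0$.

**Model (4).** Take $G=[-R,R]^3$ with $R$ large. Put $g_1(y)=y/2+\sin y$ and $g_2(y)=y^2-y^3/5$. As $y\to\infty$, we have $g_1(y)\to\infty$ and $g_2(y)\to-\infty$.

Choose a nondegenerate compact interval $I\subset(0,\infty)$ on which $g_1>R$ and $g_2<-R$. For all sufficiently large $y'$, we have $g_1(y')>\max_Ig_1$ and $g_2(y')<\min_Ig_2$. If $x\in G$ and $(x',y')$ is a data point with such a response, then $[x,x']$ contains every data point with $Y\in I$ and third coordinate between $x_3$ and $x_3'$.

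The density of $1+\zeta$ is bounded below on $[-R-1,R+1]$. Therefore
$$
\mu([x,x'])\ge c\min(1,|x_3-x_3'|).
$$
The same argument, with signs reversed, applies to large negative $y'$. The third coordinate of $X$ has a bounded density, so (3) holds with $s=0$. ∎

### D.2 Proof of Theorem 7

Put $\sigma=\|T(X)\|_*$. Lemma 2 and (7) give
$$
\frac1n\sum_i\mathbb E_*\Delta_i\le7\sigma\,(n^{-1/2}+B^{-1/2}).
$$
Since $\sigma$ is symmetric in the training points, $\mathbb E[\Delta_i\mathbb I\{\sigma\le A\}]\le7A(n^{-1/2}+B^{-1/2})$ for every $A$. It therefore suffices to prove $\sigma=O_{\mathbb P}(A_n)$.

**Individual weights.** Let $M_j\ge1$ be the number of training points in $[X,X_j]$. If $w_j(X)>0$, the leaf of $X$ contains this box. Lemma 4 gives $\|w_j(X)\|_*\le\sqrt3/M_j$.

Moreover, $w_j(X)>0$ requires that at most $k$ of these $M=M_j$ indices be in the bag. For $M\ge10k$, this has probability at most
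$$
\binom Mk\Big(1-\frac{M-k}n\Big)^n\le\Big(\frac{e^2M}k\Big)^ke^{-M}\le e^{-M/2},
$$
and so $\|w_j(X)\|_*\le e^{-M/4}$. The two bounds combine to give
$$
\|w_j(X)\|_*\le\omega(M_j),\qquad\omega(M):=CM^{-1}e^{-M/(8k)}.
$$
Fix $\eta$, and take $G$ and $t_0$ from Definition 3. The weights sum to one, so Minkowski's inequality gives
$$
\sigma\le t_0+\sum_j\omega(M_j)\,|Y_j|\,\mathbb I\{|Y_j|>t_0\}.\tag{11}
$$

**The law of $M_1$.** Given $X$ and $(X_1,Y_1)$, the variable $M_1-1$ is $\mathrm{Bin}(n-1,\mu([X,X_1]))$. Let $V$ be the $M$-th smallest of $n-1$ independent uniforms, with $V=1$ if $M=n$. Then $\mathbb EV=M/n$, and $\{M_1\le M\}$ has the same conditional probability as $\{\mu([X,X_1])\le V\}$.

For $0<u\le1$ we have $u\log^s(e/u)\le C(u+1/n)\log^s(en)$. So (3) gives, almost surely on $\{|Y_1|>t_0\}$,
$$
\mathbb P(M_1\le M,\ X\in G\mid X_1,Y_1)\le C\,\frac Mn\log^s(en).
$$
For every nonincreasing $g\ge0$, summation by parts now gives, on the same event,
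$$
\mathbb E\big[g(M_1)\mathbb I\{X\in G\}\mid X_1,Y_1\big]\le\frac{C\log^s(en)}n\sum_{M=1}^ng(M).
$$
Apply this with $g(M)=\min\{1,\omega(M)|Y_1|/A\}$. By (11), Markov's inequality and the subadditivity of $x\mapsto\min(1,x)$,
$$
\mathbb P(\sigma>t_0+A)\le\eta+C\log^s(en)\sum_{M=1}^n\mathbb E\min\Big\{1,\frac{\omega(M)|Y|}A\Big\}.\tag{12}
$$

**The three cases.** We use the identity $\mathbb E\min(1,v|Y|)=v\int_0^{1/v}\pi(t)\,dt$.

(a) This expectation is at most $v^\gamma/(1-\gamma)$, and $\sum_M\omega(M)^\gamma\le Ck^{1-\gamma}$. The last term of (12) is thus at most $CA^{-\gamma}k^{1-\gamma}\log^s(en)$.

(b) The expectation is at most $v\log(e/v)$ for $v\le1$. Since $\omega(M)\le C/M$, the last term of (12) is at most $CA^{-1}\log^{s+1}(en)\log(enA)$ for large $A$.

In both cases, taking $A$ to be a sufficiently large constant multiple of $A_n$ makes the last term at most $\eta$, uniformly in $n$.

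(c) For bounded $k$, the exponential decay of $\omega$ gives $\sum_M\min\{1,z\omega(M)\}\le C\log(1+z)$ for all $z\ge0$. Take $A=n^\beta$ and split according to whether $|Y|\le n^{\beta/2}$. The last term of (12) is at most
$$
Cn^{-\beta/2}\log^s(en)+C\,\mathbb E\big[\log^{s+1}(1+|Y|)\,\mathbb I\{|Y|>n^{\beta/2}\}\big],
$$
which tends to zero.

Since $\eta$ is arbitrary, $\sigma=O_{\mathbb P}(A_n)$ in each case. ∎

## E Proofs of Theorems 8 and 9

### E.1 Proof of Theorem 8

Let $\ell=\lceil(1-\alpha)(n+1)\rceil$. The claims are trivial if $\ell>n$ or $\nu\ge1$, and the case $\nu=0$ follows by taking a limit. So assume $\ell\le n$ and $0<\nu<1$.

Give the test point the index $n+1$, and put $R_{n+1}=|Y-\mathsf{RF}_B(X)|$. For $j\le n+1$, let $\widetilde{\mathsf{rf}}_j$ be the derandomized forest trained on the other $n$ points. The residuals $\tilde R_j=|Y_j-\widetilde{\mathsf{rf}}_j(X_j)|$ are exchangeable.

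Call $j$ *bad* if $|R_j-\tilde R_j|>\varepsilon$. For $j\le n$, swapping data points $j$ and $n+1$ shows that
$$
\widetilde{\mathsf{rf}}_j(X_j)-\mathsf{RF}_B^{\setminus j}(X_j)\ \overset{d}{=}\ \mathsf{rf}(X)-\mathsf{RF}_B^{\setminus j}(X).
$$
Also $\widetilde{\mathsf{rf}}_{n+1}=\mathsf{rf}$. Hence each index is bad with probability at most $\nu$. By Markov's inequality, outside an event of probability $\nu+\sqrt\nu\le2\sqrt\nu$, the index $n+1$ is not bad and at most $n\sqrt\nu$ others are bad.

For any real $x\le n+1$, exchangeability shows that $\tilde R_{n+1}$ strictly exceeds at least $x$ of the other residuals with probability at most $1-x/(n+1)$. The same holds with the order reversed.

Outside the exceptional event, $R_{n+1}>q_{n,\alpha}+2\varepsilon$ implies that $\tilde R_{n+1}$ strictly exceeds at least $\ell-n\sqrt\nu$ other residuals. This has probability at most $\alpha+\sqrt\nu$.

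Similarly, $R_{n+1}<q_{n,\alpha}-2\varepsilon$ implies that $\tilde R_{n+1}$ is strictly below at least $n+1-\ell-n\sqrt\nu$ other residuals. This has probability at most
$$
\frac\ell{n+1}+\sqrt\nu\le1-\alpha+\frac1{n+1}+\sqrt\nu.
$$
Adding the probability of the exceptional event proves both bounds. ∎

### E.2 Proof of Theorem 9

Choose $\varepsilon_n,\nu_n\to0$ with $\mathbb P(\Delta_i>\varepsilon_n)\le\nu_n$. Given $X$, the response $Y$ is independent of the training data and the trees. The event $|R_{n+1}-q_{n,\alpha}|\le2\varepsilon_n$ confines $Y$ to two intervals of length at most $4\varepsilon_n$. Its probability is therefore at most
$$
2\,\mathbb E\sup_y\mathbb P(y\le Y\le y+4\varepsilon_n\mid X).
$$
A continuous distribution function is uniformly continuous, so this tends to zero by bounded convergence. The two bounds of Theorem 8 now give the limit $1-\alpha$.

The three listed cases follow from Corollary 1(b), Corollary 1(a), and Theorem 7(c) with Lemma 3, respectively. ∎
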